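\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\conn}{conn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Johnson--Lindenstrauss Transform Preserves Every Clustering Solution:\\
All Centers and All Assignments in Optimal Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Project an instance of Euclidean $k$-clustering with the $\ell_p$-objective to
$O((p+\log k)/\eps^2)$ dimensions by a random linear map. We show that one can
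then map all potential centers to the reduced space, using one additional
coordinate, so that for \emph{every} choice of $k$ centers and \emph{every}
assignment of points to them, the vector of connection costs is preserved up to
relative error $\eps$ in the $\ell_p$ norm. A second map lifts all solutions of
the reduced instance with the same guarantee. The result holds for every
Johnson--Lindenstrauss map with sub-Gaussian tails, and the dimension is optimal
for oblivious linear maps.

This strengthens the theorem of Makarychev, Makarychev, and Razenshteyn
(STOC 2019), which preserves the total cost of a partition with optimally placed
centers and needs a larger dimension. For $k=n$, our result gives the terminal
embedding theorem of Narayanan and Nelson (STOC 2019).
\end{abstract}

\section{Introduction}

Let $X\subset\R^m$ be a set of $n$ points and let $p\ge1$. A \emph{$k$-solution}
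is a map $\sigma$ that sends each $x\in X$ to a center $\sigma(x)$ and takes at
most $k$ values. Its vector of \emph{connection costs} is
$$
\conn(\sigma)=\bigl(\|x-\sigma(x)\|\bigr)_{x\in X},
$$
where $\|\cdot\|$ is the Euclidean norm. The $k$-clustering problem asks to
minimize $\|\conn(\sigma)\|_p^p$; the cases $p=1$ and $p=2$ are $k$-medians and
$k$-means. If we fix only a partition $\calC$ of $X$ into at most $k$ parts and
place the centers optimally, we get the cost
$$
\cost_p\calC=\sum_{C\in\calC}\min_{u}\sum_{x\in C}\|x-u\|^p .
$$
A random projection to a dimension independent of $n$ is known to preserve
these partition costs. They do not determine the cost of a solution whose
centers must be data points, or must come from a list of facilities. Nor do they
say what the individual points pay. We show that a random projection retains this
information as well.

\paragraph{Dimension reduction.}
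We use the class of Johnson--Lindenstrauss maps~\cite{JL84} considered by
Makarychev, Makarychev, and Razenshteyn~\cite{MMR19}. Write
$a\approx_{1+\eps}b$ if $a\le(1+\eps)b$ and $b\le(1+\eps)a$.

\begin{definition}\label{def:family}
Random linear maps $\pi_{m,d}\colon\R^m\to\R^d$ form a \emph{sub-Gaussian-tailed
JL family} if, for every unit vector $y$ and $\pi\sim\pi_{m,d}$,
\begin{enumerate}
\item $\Pr(\|\pi y\|\approx_{1+\eps}1)\ge1-\delta$ whenever
$\eps,\delta\in(0,1/2)$ and $d\ge\kappa\log(1/\delta)/\eps^2$;
\item $\Pr(\|\pi y\|\ge1+t)\le e^{-t^2d/\kappa}$ for all $t>0$.
\end{enumerate}
Here $\kappa$ is a constant of the family.
\end{definition}

Examples are normalized Gaussian matrices and rescaled projections onto random
subspaces. The main theorem of~\cite{MMR19} states that, for such a family and
\begin{equation}\label{eq:mmr}
d=O\Bigl(\frac{p^4\log\frac{k}{\eps\delta}}{\eps^2}\Bigr),
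\end{equation}
with probability $1-\delta$ all partitions satisfy
$\cost_p\pi(\calC)\approx_{1+\eps}\cost_p\calC$.

\paragraph{Our result.}
To handle arbitrary centers, we cannot apply $\pi$ to them, since a center may be
moved arbitrarily far along the kernel of $\pi$. We therefore map the data points
by the oblivious map $\pi$, and the centers by a nonlinear map that depends on
$X$ and $\pi$. We identify $\R^m$ with $\R^m\times\{0\}\subset\R^{m+1}$, and
similarly for $\R^d$. For a $k$-solution $\tau\colon X\to\R^{d+1}$ of the reduced
instance, let $\conn_\pi(\tau)=(\|\pi x-\tau(x)\|)_{x\in X}$.

\begin{theorem}\label{thm:main}
Let $\pi_{m,d}$ be a sub-Gaussian-tailed JL family. Let $k,p\ge1$ and
$\eps,\delta\in(0,1/4)$, and let $d$ be at least a sufficiently large multiple,
depending only on $\kappa$, of
\begin{equation}\label{eq:dim}
\frac{p+\log(k/\delta)}{\eps^2}.
\end{equation}
For every finite $X\subset\R^m$, with probability at least $1-\delta$ over
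$\pi\sim\pi_{m,d}$, there are maps $f\colon\R^{m+1}\to\R^{d+1}$ and
$g\colon\R^{d+1}\to\R^{m+1}$ such that
\begin{align}
\|\conn_\pi(f\circ\sigma)-\conn(\sigma)\|_p&\le\eps\,\|\conn(\sigma)\|_p
&&\text{for all $k$-solutions }\sigma\colon X\to\R^{m+1},\label{eq:down}\\
\|\conn(g\circ\tau)-\conn_\pi(\tau)\|_p&\le\eps\,\|\conn_\pi(\tau)\|_p
&&\text{for all $k$-solutions }\tau\colon X\to\R^{d+1}.\label{eq:up}
\end{align}
\end{theorem}

The image of a center does not depend on the other centers or on the assignment,
and it can be found by solving a convex program. The errors of different points
are not allowed to cancel in (\ref{eq:down}) and (\ref{eq:up}). For total costs,
we obtain the following.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, dimension
\begin{equation}\label{eq:dim2}
d=O\Bigl(\frac{p^2\,(p+\log(k/\delta))}{\eps^2}\Bigr)
\end{equation}
suffices for the following to hold with probability at least $1-\delta$.
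\begin{enumerate}
\item[(a)] $\cost_p\pi(\calC)\approx_{1+\eps}\cost_p\calC$ for every partition
$\calC$ of $X$ into at most $k$ parts.
\item[(b)] There is a map $f\colon\R^m\to\R^{d+1}$ such that every $k$-solution
$\sigma\colon X\to\R^m$ satisfies
$\sum_x\|\pi x-f(\sigma(x))\|^p\approx_{1+\eps}\sum_x\|x-\sigma(x)\|^p$.
In particular, for every nonempty $S\subset\R^m$ with $|S|\le k$,
$$
\sum_{x\in X}\dist(\pi x,f(S))^p\approx_{1+\eps}\sum_{x\in X}\dist(x,S)^p .
$$
\end{enumerate}
\end{corollary}

Part~(a) is the theorem of~\cite{MMR19}, for the same class of maps, with
(\ref{eq:mmr}) improved to (\ref{eq:dim2}). Part~(b) applies under arbitrary
constraints on centers and assignments. For example, an instance with capacities
and a set $Q$ of candidate centers reduces to the instance with points $\pi(X)$
and candidates $f(Q)$. The dimension depends neither on $n$ nor on $|Q|$. Taking
$Q=X$ covers $k$-medoids.

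Both (\ref{eq:dim}) and (\ref{eq:dim2}) are optimal, jointly in $p,k,\eps,\delta$.
In Appendix~\ref{sec:lower} we prove a matching lower bound for every oblivious
linear map, even if only partition costs have to be preserved. It applies when
$k\ge3$, $m>2d$, and $\eps,\delta$ are smaller than an absolute constant.

\begin{figure}
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Reference & Dimension & What is preserved\\
\hline
\cite{MMR19} & $O((\log k+p\log(1/\eps)+p^2)/\eps^2)$ & cost of every partition\\
\cite{CW25} & $O((\log k+p\log(1/\eps))/\eps^2)$ & optimal cost\\
\cite{NN19} & $O(\log n/\eps^2)$ & each connection cost of every solution\\
This work & $O((\log k+p)/\eps^2)$ & connection costs of every solution, in $\ell_p$\\
\hline
\end{tabular}
\caption{Bounds for constant $\delta$. In every row, $\eps$ is the relative error
in the $p$-th root of the cost. The last two rows map centers nonlinearly.}
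\label{fig:prior}
\end{figure}

\paragraph{Related work.}
Figure~\ref{fig:prior} lists the closest results. Random projections for
$k$-means were analyzed in~\cite{BZD10,CEM15,BBC19}, and general $p$ was treated
in~\cite{MMR19}. Charikar and Waingarten~\cite{CW25} improved the dependence on
$p$ for the optimal cost under Gaussian maps.

If centers are mapped by $\pi$ itself, then even the $1$-medoid cost requires
$\Omega(\log n)$ Gaussian dimensions~\cite{CW25}. Jiang, Krauthgamer, Sapir,
Silwal, and Yue~\cite{JKS26} studied guarantees for all centers and partitions in
that model. They gave bounds in terms of the doubling dimension or the number of
candidate centers, and they observed the kernel obstruction mentioned above.
These lower bounds do not apply to Theorem~\ref{thm:main}, where the image $f(x)$
of a data point used as a center may differ from $\pi x$.

Nonlinear maps of query points appear in \emph{terminal
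embeddings}~\cite{EFN17,MMMR18}. Narayanan and Nelson~\cite{NN19} showed that
$O(\log n/\eps^2)$ dimensions suffice to preserve all distances between $X$ and
$\R^m$. This is the case $k=n$ of (\ref{eq:down}): assign one point to the query
and every other point to itself. One can avoid the dependence on $n$ by applying a
terminal embedding to a coreset (see, e.g., \cite{HV20,PSSW26}), but the embedding
then controls the distances of the coreset points only. Sohler and
Woodruff~\cite{SW18} keep all points and preserve the cost of all center sets,
using a data-dependent subspace of dimension $\mathrm{poly}(k/\eps)$ for
constant $p$.

\subsection{Proof Overview}

We treat one center $v$ at a time. Let $\rho_x$ be the connection cost of $x$ in
an optimal solution. We find a point $u$ such that
$$
\bigl|\,\|\pi x-u\|-\|x-v\|\,\bigr|\le\eps\|x-v\|+\rho_x\,\xi(x)
\qquad\text{for all }x\in X,
$$
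where $\xi$ has $L_q$ norm at most $\eps$, for $q\approx p+\log k$, when the
points are weighted by $\rho_x^p$. The maximum of $k$ such functions has $L_p$
norm $O(\eps)$, so the errors of all $k$ centers can be charged to the optimal
cost. Charging to an optimal solution follows~\cite{CEM15,MMR19}. However, we
cannot discard the distorted points as~\cite{MMR19} does. In dimension
$O(\log k/\eps^2)$, a $1/\mathrm{poly}(k)$ fraction of the points is distorted by
more than $\eps$, and this fraction may be much larger than $\eps$.

\medskip\noindent\textbf{Anchors.}
Terminal embeddings place $u$ relative to the data point nearest to $v$. In our
dimension, that point may be badly distorted. We instead split $X$ into levels
according to the rank of $\|x-v\|$, so that the weight of level $j$ decays
exponentially in $j$. Level $j$ gets its own \emph{anchor}, which is at least as
close to $v$ as the points of that level. Deeper levels have fewer possible
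anchors, so we allow them a larger distortion $t_j\approx4^j\eps$. Their small
weight makes up for it.

\medskip\noindent\textbf{One isometry for all levels.}
A single point $u$ has to agree with all the anchors. We show that if $\pi$ has
distortion $t_j$ on nested subspaces $V_j$, then there is one exact isometry $T$
that is $O(t_j)$-close to $\pi$ on $V_j$ for every $j$. We put the $j$-th anchor
in $V_j$. Up to a translation, our candidate for $u$ is $Tv$.

\medskip\noindent\textbf{Duality and chaining.}
An isometry need not be close to $\pi$ on all of $X$. By convex duality, as in
the extension arguments of~\cite{MMMR18,NN19,MMR19}, it is enough to control one
linear combination of the errors at a time, and $T$ may depend on that
combination. This leaves one vector $z_j$ per level on which $T$ must be close to
$\pi$. We split $z_j$ into pieces by Talagrand's majorizing measure theorem (used
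for random projections in~\cite{KM05}) and put its $i$-th piece in $V_{j+i}$.
The argument is symmetric in $\pi$ and $T$, so it gives both $f$ and $g$.

\section{Preliminaries}

We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. For a
probability measure $\mu$ on $X$, let
$\|h\|_{L_s}=(\sum_x\mu_x|h(x)|^s)^{1/s}$. The exponent conjugate to $s$ is $s'$.
The \emph{distortion} of a vector $y\ne0$ is
$\omega(y)=\bigl|\|\pi y\|/\|y\|-1\bigr|$, and $\omega(0)=0$. For a subspace $V$,
let $\omega(V)=\max_{y\in V}\omega(y)$.

\begin{definition}
A random linear map $\pi\colon\R^m\to\R^d$ is \emph{$N$-concentrated} if
$\Pr(\omega(y)>t)\le2e^{-Nt^2}$ for all $y\in\R^m$ and $t>0$.
\end{definition}

This is the only property of $\pi$ that we use. The maps of
Definition~\ref{def:family} have it with $N=d/(32\kappa)$. Indeed, for $t\le1/4$,
item~1 gives $\Pr(\omega(y)>t)\le2e^{-t^2d/\kappa}$. For $t>1/4$, item~2 bounds
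the upper deviation. The lower deviation is then impossible if $t\ge1$, and
otherwise has probability at most $2e^{-d/(16\kappa)}$. So in all cases the
probability is at most
$\min(1,3e^{-t^2d/(16\kappa)})\le2e^{-t^2d/(32\kappa)}$.

\begin{lemma}\label{lem:subspace}
Let $\pi$ be $N$-concentrated and let $V$ be a fixed subspace. Then
$$\Pr(\omega(V)>5t)\le2\cdot9^{\dim V}e^{-Nt^2}.$$
If $\dim V\le2$, then $\E\,\omega(V)^s\le(\kappa_0\sqrt{s/N})^s$ for all $s\ge1$,
where $\kappa_0$ is an absolute constant.
\end{lemma}
\begin{proof}
The unit sphere of $V$ has a $1/4$-net of size at most $9^{\dim V}$, and the
maximum of $|\|\pi y\|^2-1|$ on the sphere is at most twice its maximum on the
net~\cite[Lemmas 5.2 and 5.4]{Ver12}. So if $\omega\le t$ on the net, then
$|\|\pi y\|^2-1|\le4t+2t^2$ on the sphere. This gives $\|\pi y\|\le1+2t$ and
$1-\|\pi y\|\le\min(1,4t+2t^2)\le5t$. The first claim follows by the union bound,
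and the second by integrating the first.
\end{proof}

The Gaussian width of a nonempty bounded set $K\subset\R^m$ is
$\mathrm{w}(K)=\E\sup_{z\in K}\langle G,z\rangle$, where $G$ is a standard
Gaussian vector.

\begin{theorem}[Majorizing measure theorem~\cite{Tal14}]\label{thm:mm}
For every nonempty bounded $K\subset\R^m$ there are nonempty sets
$P_0,P_1,\ldots\subset K$ with $|P_h|\le2^{2^h}$ such that
$\sum_{h\ge0}2^{h/2}\dist(z,P_h)\lesssim\mathrm{w}(K)$ for all $z\in K$.
\end{theorem}

\begin{corollary}\label{cor:chain}
Let $q\ge1$. Suppose that all vectors in $K$ have norm at most $2$ and
$\mathrm{w}(K)\le4\sqrt q$. Then there are nonempty sets
$F_0,F_1,\ldots\subset\R^m$ with $\ln|F_i|\le3q\,16^i$ such that every $z\in K$
can be written as $z=\sum_{i\ge0}y_i$ with $y_i\in F_i$ and
$\sum_i4^i\|y_i\|\lesssim1$.
\end{corollary}
\begin{proof}
Choose $h$ with $q\le2^h<2q$. Let $F_0=P_h$ and $F_i=P_{h+4i}-P_{h+4i-4}$ (the set
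of differences). Then $\ln|F_i|\le(4\ln2)q16^i\le3q16^i$. Let $z_i$ be a point of
$P_{h+4i}$ nearest to $z$. By Theorem~\ref{thm:mm},
$\sum_i4^i\|z-z_i\|\lesssim\mathrm{w}(K)/\sqrt q\le4$. Take $y_0=z_0$ and
$y_i=z_i-z_{i-1}$.
\end{proof}

\section{Dimension reduction preserves connection costs}

We derive our main results from a theorem about a single center. Its proof
occupies Sections~\ref{sec:flag}--\ref{sec:extension}.

\subsection{Transferring one center}

To treat both directions together, let $(\varphi,\psi)$ be one of the pairs
$(\mathrm{id},\pi)$ and $(\pi,\mathrm{id})$, where $\mathrm{id}$ is the identity
on $\R^m$. Denote the codomains by $H_{\mathrm{id}}=\R^m$ and $H_\pi=\R^d$.

\begin{theorem}\label{thm:one}
Let $q\ge1$ and $\eta\in(0,1)$. Let $X,A\subset\R^m$ be finite nonempty sets with
$|A|\le e^q$, and put $\rho_x=\dist(x,A)$. Let $\mu$ be a probability measure on
$X$ with all $\mu_x>0$. Suppose that $\pi$ is $N$-concentrated, where $N\eta^2/q$
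exceeds a sufficiently large absolute constant.

Then, with probability at least $1-e^{-q}$, the following holds for both pairs
$(\varphi,\psi)$. For every $v\in H_\varphi\times\R$ there are
$u\in H_\psi\times\R$ and $\xi\colon X\to[0,\infty)$ such that
$\|\xi\|_{L_q}\le\eta$ and
\begin{equation}\label{eq:one}
\bigl|\,\|\psi x-u\|-\|\varphi x-v\|\,\bigr|\le\eta\|\varphi x-v\|+\rho_x\,\xi(x)
\qquad\text{for all }x\in X.
\end{equation}
\end{theorem}

\subsection{Proof of main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A\subset\R^m$ be an optimal set of at most $k$ centers, and let
$\OPT=(\sum_x\rho_x^p)^{1/p}$. Every $k$-solution $\sigma\colon X\to\R^{m+1}$ has
$\|\conn(\sigma)\|_p\ge\OPT$, because projecting its centers onto $\R^m$ does not
increase any connection cost. Let
$$
\mu_x=\frac{\rho_x^p}{2\,\OPT^p}+\frac1{2n}
$$
if $\OPT>0$, and let $\mu$ be uniform otherwise. In both cases
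$\rho_x^p\le2\,\OPT^p\mu_x$. Apply Theorem~\ref{thm:one} with $q=p+\ln(k/\delta)$
and $\eta=\eps/14$. It fails with probability at most $\delta$. Let $f$ and $g$ be
the maps $v\mapsto u$ that it provides for $(\mathrm{id},\pi)$ and
$(\pi,\mathrm{id})$, respectively.

Consider a $k$-solution in either space. Let $D$ be its vector of connection
costs, and let $D'$ be that of its image under $f$ or $g$. Let $\xi^*$ be the
pointwise maximum of the functions $\xi$ of its centers. Then
$\|\xi^*\|_{L_p}\le\|\xi^*\|_{L_q}\le k^{1/q}\eta\le e\eta$. By (\ref{eq:one}),
$$
\|D'-D\|_p\le\eta\|D\|_p+\Bigl(\sum_x\rho_x^p\,\xi^*(x)^p\Bigr)^{1/p}
\le\eta\|D\|_p+6\eta\,\OPT .
$$
One of $D,D'$ belongs to a $k$-solution of the original instance, so
$\OPT\le\|D\|_p+\|D'-D\|_p$. Therefore
$\|D'-D\|_p\le\frac{7\eta}{1-6\eta}\|D\|_p\le\eps\|D\|_p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Apply Theorem~\ref{thm:main} with $\eps'=\eps/(4p)$. We have
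$(1+\eps')^p\le1+\eps$ and $(1-\eps')^p\ge1/(1+\eps)$, so (\ref{eq:down}) gives
the first claim of~(b). Minimizing over $\sigma\colon X\to S$ gives the second.

For~(a), let $\sigma$ assign each part of $\calC$ to its optimal center.
Projecting the centers of $f\circ\sigma$ onto $\R^d$ shows that
$\cost_p\pi(\calC)\le(1+\eps')^p\cost_p\calC$. The same argument with $g$ and the
optimal centers of $\pi(\calC)$ shows that
$\cost_p\calC\le(1+\eps')^p\cost_p\pi(\calC)$.
\end{proof}

\section{One isometry for nested subspaces}\label{sec:flag}

In this section $\pi\colon\R^m\to\R^d$ is an arbitrary linear map. We view $\R^d$
as a subspace of $H=\R^{d+m}$. The next lemma is a quantitative form of block
Gram--Schmidt orthogonalization.

\begin{lemma}\label{lem:flag}
For all subspaces $V_0\subset V_1\subset\cdots$ of $\R^m$ there is a linear
isometric embedding $T\colon\R^m\to H$ such that, for all $j$ and $y\in V_j$,
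$$
\|\pi y-Ty\|\le5\sum_{i=0}^j3^{j-i}\,\omega(V_i)\,\|y\| .
$$
In particular, if $\omega(V_i)\le4^it_0$ for all $i$, then
$\|\pi y-Ty\|\le20\cdot4^jt_0\|y\|$ for $y\in V_j$.
\end{lemma}
\begin{proof}
We use the following fact. Let $B\colon W\to W'$ be linear, with
$\dim W'\ge\dim W$, and suppose that $|\|Bw\|-1|\le t$ for all unit $w$. Then $B$
is within $t$, in operator norm, of an isometric embedding $W\to W'$. To see
this, replace all singular values of $B$ by $1$.

We define $T$ on $V_j$ by induction. Let $\nu_j$ be the operator norm of $\pi-T$
on $V_j$, with $V_{-1}=\{0\}$ and $\nu_{-1}=0$. Suppose that $T$ is defined on
$V_{j-1}$. Put $t=\omega(V_j)$, and let $W$ be the orthogonal complement of
$V_{j-1}$ in $V_j$. Take an isometric embedding $U\colon V_j\to H$ within $t$ of
$\pi$. For unit vectors $y\in V_{j-1}$ and $w\in W$ we have
$\langle Uy,Uw\rangle=0$, and so
$$
\langle Ty,\pi w\rangle=\langle Ty,\pi w-Uw\rangle+\langle Ty-Uy,Uw\rangle
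\le t+(\nu_{j-1}+t).
$$
Hence $\|P\pi w\|\le\nu_{j-1}+2t$, where $P$ is the orthogonal projection onto
$T(V_{j-1})$. The map $B=(I-P)\pi$ from $W$ to $T(V_{j-1})^\perp$ therefore
satisfies $|\|Bw\|-1|\le\nu_{j-1}+3t$ for unit $w$. Define $T$ on $W$ to be an
isometric embedding into $T(V_{j-1})^\perp$ within $\nu_{j-1}+3t$ of $B$. Then $T$
is isometric on $V_j$, and $\pi-T$ has norm at most $2\nu_{j-1}+5t$ on $W$. Thus
$\nu_j\le3\nu_{j-1}+5\omega(V_j)$, which gives the stated bound. The sequence
$V_j$ is eventually constant, and we extend $T$ isometrically from its union to
$\R^m$.
\end{proof}

\begin{corollary}\label{cor:two}
For all $y,z\in\R^m$,
$$\omega(y+z)\|y+z\|\le5\,\omega(y)\|y\|+20\,\omega(\spn(y,z))\|z\|.$$
\end{corollary}
\begin{proof}
Take $V_0=\spn(y)$ and $V_j=\spn(y,z)$ for $j\ge1$. The left side equals
$\bigl|\|\pi(y+z)\|-\|T(y+z)\|\bigr|$, which is at most
$\|\pi y-Ty\|+\|\pi z-Tz\|$.
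\end{proof}

\section{Good anchors}\label{sec:anchors}

We now define the event on which Theorem~\ref{thm:one} holds. For a large
absolute constant $\kappa_1$, put
$$
r=4q,\qquad t_j=4^j\kappa_1\sqrt{q/N},\qquad\theta_j=8^{-rj}\qquad(j\ge0).
$$
Let $c(x)$ be a point of $A$ nearest to $x$. Let $\hat x=(x-c(x))/\rho_x$, with
$\hat x=0$ if $\rho_x=0$, and let
$$
\omega_x=\max_{c\in A}\ \omega\bigl(\spn(x-c(x),\,c(x)-c)\bigr).
$$
Define $K=K_1+K_2$, where
$$
K_1=\Bigl\{\sum_x\mu_x\alpha_x\hat x:\|\alpha\|_{L_{r'}}\le1\Bigr\},\qquad
K_2=\mathrm{conv}\Bigl(\{0\}\cup
\Bigl\{\frac{c-c'}{\|c-c'\|}:c,c'\in A,\ c\ne c'\Bigr\}\Bigr).
$$
Both sets are symmetric convex subsets of the unit ball. By $L_r$ duality and
Jensen's inequality,
$\mathrm{w}(K_1)\le(\sum_x\mu_x\E|\langle G,\hat x\rangle|^r)^{1/r}\le\sqrt r=2\sqrt q$.
Also, $\mathrm{w}(K_2)\le\sqrt{2\ln(|A|^2)}\le2\sqrt q$. Fix sets $F_i$ for $K$ as
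in Corollary~\ref{cor:chain}. They do not depend on $\pi$.

\begin{definition}\label{def:good}
For $j\ge0$, a tuple $(a_1,\dots,a_j)\in X^j$ is \emph{good} if the following two
conditions hold, and \emph{bad} otherwise.
\begin{enumerate}
\item[(i)] For every $c\in A$ and every choice of vectors $y_{l,i}\in F_i$, where
$l,i\ge0$ and $l+i\le j$, the span of $a_1-c,\dots,a_j-c$ and all the $y_{l,i}$
has distortion at most $t_j$.
\item[(ii)] If $j\ge1$, the function $x\mapsto\omega(x-a_j)$ has $L_r$ norm at
most $t_j$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:event}
If $\kappa_1$ is large enough, then with probability at least $1-e^{-q}$:
\begin{enumerate}
\item[(E1)] $\omega(c-c')\le t_0$ for all $c,c'\in A$;
\item[(E2)] the function $x\mapsto\omega_x$ has $L_r$ norm at most $t_0$;
\item[(E3)] for all sets $B_1,B_2,\ldots\subset X$ with $\mu(B_j)\ge\theta_j$,
there are points $a_j\in B_j$ such that $(a_1,\dots,a_j)$ is good for every
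$j\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Property (E1) fails with probability at most $2e^{2q-\kappa_1^2q}$. By
Lemma~\ref{lem:subspace},
$\E\sum_x\mu_x\omega_x^r\le e^q(\kappa_0\sqrt{r/N})^r$. So, by Markov's
inequality, (E2) fails with probability at most $e^q(2\kappa_0/\kappa_1)^{4q}$.
Both bounds are less than $e^{-q}/3$ for large $\kappa_1$.

Fix a tuple $(a_1,\dots,a_j)$. Since $\sum_{l+i\le j}16^i\le2\cdot16^j$,
condition~(i) involves at most $\exp(7q16^j)$ subspaces. Each has dimension at
most $j+\binom{j+2}2\le16^j$. By Lemma~\ref{lem:subspace}, (i) fails with
probability at most
$$2\exp\bigl((7+\ln9-\kappa_1^2/25)\,q16^j\bigr).$$
For~(ii), let $s=r16^j$. Then
$$
\E\|\omega(\cdot-a_j)\|_{L_r}^s\le\E\|\omega(\cdot-a_j)\|_{L_s}^s
\le(\kappa_0\sqrt{s/N})^s=(2\kappa_0t_j/\kappa_1)^s,
$$
so (ii) fails with probability at most $(2\kappa_0/\kappa_1)^s$. For large
$\kappa_1$, the tuple is therefore bad with probability at most $\exp(-5q16^j)$.

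Consider the random variable
$$
Z=\sum_{j\ge0}\frac{\mu^{\otimes j}(\text{bad tuples in }X^j)}{\theta_1\cdots\theta_j},
$$
where $X^0$ consists of the empty tuple and has measure $1$. We have
$$\ln\frac1{\theta_1\cdots\theta_j}=(2\ln8)\,q\,j(j+1)\le q16^j.$$
Hence $\E Z\le\sum_j\exp(-4q16^j)\le e^{-q}/3$, and $Z<1$ with probability at
least $1-e^{-q}/3$.

Fix $\pi$ with $Z<1$, and let $B_j$ be any sets as in (E3). Draw the points $a_j$
independently, each from $\mu$ conditioned on $B_j$. The probability that some
initial segment of this sequence is bad is at most $Z<1$. This proves (E3).
\end{proof}

\section{One point extension}\label{sec:extension}

In this section we prove Theorem~\ref{thm:one}. By the assumption on $N$, the
ratio $t_0/\eta$ is smaller than any prescribed absolute constant. In particular,
$t_0\le1/2$. Fix a map $\pi$ satisfying (E1)--(E3), a pair $(\varphi,\psi)$, and a
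point $v\in H_\varphi\times\R$. The rest of the argument is deterministic. Note
that $\omega(y)\le1/2$ implies $\|y\|\le2\|\varphi y\|$.

\subsection{Levels and their anchors}

Let $c\in A$ minimize $\|\varphi c-v\|$, and put
$$
R=\|\varphi c-v\|,\qquad D_x=\|\varphi x-v\|,\qquad
\Delta_x=\|c(x)-c\|,\qquad\bar\rho_x=(1+\omega_x)\rho_x .
$$
Since $\|\varphi(x-c(x))\|\le\bar\rho_x$, we have
$R\le\|\varphi c(x)-v\|\le D_x+\bar\rho_x$. Using (E1), we get
\begin{equation}\label{eq:gap}
\Delta_x\le2\|\varphi c(x)-\varphi c\|\le4\|\varphi c(x)-v\|\le4(D_x+\bar\rho_x).
\end{equation}
Let $S_0=\{x:D_x\ge R/2\}$. If $x\notin S_0$, then $2D_x<R\le D_x+\bar\rho_x$, so
$D_x\le\bar\rho_x$. Thus
\begin{equation}\label{eq:near}
R\le2\bar\rho_x\quad\text{and}\quad\Delta_x\le8\bar\rho_x
\qquad\text{for }x\notin S_0 .
\end{equation}

Put each $x\notin S_0$ into the set $S_j$, where $j\ge1$ is the least index with
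$\mu\{y:D_y\le D_x\}\ge\theta_j$. Such an index exists because $\mu_x>0$. The
\emph{levels} $S_0,S_1,\dots$ partition $X$; we write $j(x)$ for the index of the
level of $x$. For $j\ge2$, applying the minimality of $j$ to the point of $S_j$
with the largest $D_x$ shows that $\mu(S_j)\le\theta_{j-1}$. Therefore
$\mu(S_j)^{1/r}\le8^{1-j}$ for all $j\ge0$, and
\begin{equation}\label{eq:sum}
\sum_{j\ge0}t_j\,\mu(S_j)^{1/r}\le16\,t_0 .
\end{equation}

For $j\ge1$, let $B_j=\{y:D_y\le\min_{x\in S_j}D_x\}$ if $S_j\ne\varnothing$, and
let $B_j=X$ otherwise. Then $\mu(B_j)\ge\theta_j$. Choose points $a_j\in B_j$ by
(E3). The \emph{anchor} of level $j$ is
$$
b_j=\begin{cases}
a_j,&\text{if }j\ge1,\ S_j\ne\varnothing,\text{ and }t_j\le1/2;\\
c,&\text{otherwise.}
\end{cases}
$$
In the first case, $\|\varphi(a_j-c)\|\le D_{a_j}+R\le3R/2$, and
$\omega(a_j-c)\le1/2$ by condition~(i). So in both cases
\begin{equation}\label{eq:anchor}
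\|b_j-c\|\le3R .
\end{equation}
Let $R_j=\|\varphi b_j-v\|$. For $x\in S_j$, define
$$
s_x=\omega(x-b_j)\|x-b_j\|+60\,t_jR,\qquad M_x=D_x+s_x .
$$
We claim that
\begin{equation}\label{eq:Rj}
R_j\le2M_x\qquad\text{for }x\in S_j .
\end{equation}
Indeed, if $j=0$, then $R_j=R\le2D_x$. If $j\ge1$ and $t_j\le1/2$, then
$R_j=D_{a_j}\le D_x$. If $t_j>1/2$, then $R_j=R\le s_x$.

\subsection{The duality argument}

We look for $u$ among the points
$$
u(w)=\Bigl(\psi c+w,\ \sqrt{R^2-\|w\|^2}\Bigr),\qquad w\in H_\psi,\quad\|w\|\le R.
$$
The error in the squared distance to $x$ is an affine function of $w$:
\begin{equation}\label{eq:Q}
Q_x(w)=\|\psi x-u(w)\|^2-D_x^2
=\|\psi(x-c)\|^2-2\langle\psi(x-c),w\rangle+R^2-D_x^2 .
\end{equation}

\begin{lemma}\label{lem:dual}
For an absolute constant $\kappa_2$, there are $w\in H_\psi$ with $\|w\|\le R$ and
$\zeta\in\R^X$ with $\|\zeta\|_{L_{2q}}\le t_0$ such that
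$$
|Q_x(w)|\le\kappa_2M_x\bigl(s_x+t_{j(x)}\Delta_x+\rho_x|\zeta_x|\bigr)
\qquad\text{for all }x\in X .
$$
\end{lemma}
\begin{proof}
Consider two compact convex subsets of $\R^X$. The first is
$\{(Q_x(w))_x:\|w\|\le R\}$. The second consists of the vectors
$\bigl(\kappa_2M_x(\beta_x+\rho_x\zeta_x)\bigr)_x$ with
$|\beta_x|\le s_x+t_{j(x)}\Delta_x$ and $\|\zeta\|_{L_{2q}}\le t_0$. It suffices
to show that they intersect. If they did not, some linear functional would be
larger everywhere on the first set than its maximum on the second. So it is
enough to find, for every $\lambda\in\R^X$, a vector $w$ with $\|w\|\le R$ and
\begin{equation}\label{eq:goal}
\sum_x\lambda_xQ_x(w)\le\kappa_2\Bigl(
\sum_x|\lambda_x|M_x(s_x+t_{j(x)}\Delta_x)+t_0\|\alpha\|_{L_{(2q)'}}\Bigr),
\quad\text{where }\alpha_x=\frac{|\lambda_x|M_x\rho_x}{\mu_x}.
\end{equation}
Here the right side is the maximum of $\lambda$ on the second set. Fix $\lambda$.

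\medskip\noindent\textbf{Step 1: choosing the isometry.}
For $j\ge0$, let
$$
z_j=R_j\sum_{x\in S_j}\lambda_x(x-c),\qquad
\Lambda_j=\|\alpha\one_{S_j}\|_{L_{r'}}+\sum_{x\in S_j}|\lambda_x|M_x\Delta_x .
$$
Split $x-c=\rho_x\hat x+(c(x)-c)$. By (\ref{eq:Rj}), the first terms contribute a
vector of $2\Lambda_jK_1$ to $z_j$, and the second terms contribute a vector of
$2\Lambda_jK_2$. Hence $z_j\in2\Lambda_jK$. By Corollary~\ref{cor:chain},
$$
z_j=2\Lambda_j\sum_{i\ge0}y_{j,i},\qquad y_{j,i}\in F_i,\qquad
\sum_i4^i\|y_{j,i}\|\lesssim1 .
$$
(If $\Lambda_j=0$, use the decomposition of $0\in K$.) Let $V_j$ be the span of
$a_1-c,\dots,a_j-c$ and all $y_{l,i}$ with $l+i\le j$. These subspaces are nested,
and $\omega(V_j)\le t_j$ because $(a_1,\dots,a_j)$ is good. Let $T$ be given by
Lemma~\ref{lem:flag}. We have $b_j-c\in V_j$ and $y_{j,i}\in V_{j+i}$. Using
(\ref{eq:anchor}), we obtain
\begin{align}
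\|(\pi-T)(b_j-c)\|&\le60\,t_jR,\label{eq:Tb}\\
\|(\pi-T)z_j\|&\le2\Lambda_j\sum_i20\,t_{j+i}\|y_{j,i}\|
\lesssim t_j\Lambda_j.\label{eq:Tz}
\end{align}

\medskip\noindent\textbf{Step 2: choosing $w$.}
Identify $\R^m$ with $T(\R^m)\subset H$. Then $H_\varphi\times\R$ and
$H_\psi\times\R$ are both subspaces of $H\times\R$, and
$\Gamma=\psi-\varphi$ is a well-defined linear map, equal to $\pm(\pi-T)$. Let
$\tilde u=v+\Gamma c$. The vector $\tilde u-\psi c=v-\varphi c$ has norm $R$. Let
$w$ be its orthogonal projection onto $H_\psi$. Then $\|w\|\le R$. Since
$\psi(x-c)\in H_\psi$, formula (\ref{eq:Q}) gives
$$Q_x(w)=\|\psi x-\tilde u\|^2-\|\varphi x-v\|^2.$$

\medskip\noindent\textbf{Step 3: bounding the error.}
For $x\in S_j$, put $y=\varphi(x-b_j)$ and $y'=\psi(x-b_j)+\Gamma(b_j-c)$. Then
$$
\varphi x-v=y+(\varphi b_j-v),\qquad
\psi x-\tilde u=y'+(\varphi b_j-v),\qquad
y'-y=\Gamma(x-c).
$$
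Consequently,
$$
Q_x(w)=\|y'\|^2-\|y\|^2+2\langle\Gamma(x-c),\varphi b_j-v\rangle .
$$
By (\ref{eq:Tb}) and the definition of $s_x$, we have
$|\|y'\|-\|y\||\le s_x$. By (\ref{eq:Rj}), $\|y\|\le D_x+R_j\le3M_x$. So
$|\|y'\|^2-\|y\|^2|\le s_x(6M_x+s_x)\le7M_xs_x$. Now multiply by $\lambda_x$ and
sum over $x$, applying the Cauchy--Schwarz inequality once on each level:
$$
\sum_x\lambda_xQ_x(w)\le7\sum_x|\lambda_x|M_xs_x+2\sum_j\|\Gamma z_j\| .
$$
Since $1/r'=1/(2q)'+1/r$, H\"older's inequality gives
$\|\alpha\one_{S_j}\|_{L_{r'}}\le\|\alpha\|_{L_{(2q)'}}\,\mu(S_j)^{1/r}$.
Thus, by (\ref{eq:Tz}) and (\ref{eq:sum}),
$$
\sum_j\|\Gamma z_j\|\lesssim\sum_jt_j\Lambda_j
\le16\,t_0\|\alpha\|_{L_{(2q)'}}+\sum_x|\lambda_x|M_x\,t_{j(x)}\Delta_x .
$$
This proves (\ref{eq:goal}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

\begin{proof}
Take $w$ and $\zeta$ from Lemma~\ref{lem:dual}. Let $u=u(w)$ and
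$D'_x=\|\psi x-u\|$. If $\max(D_x,D'_x)\le s_x$, then $|D'_x-D_x|\le s_x$.
Otherwise $D_x+D'_x>0$ and $M_x\le2(D_x+D'_x)$, and we use
$|D'_x-D_x|=|Q_x(w)|/(D_x+D'_x)$. In both cases, for $x\in S_j$,
\begin{equation}\label{eq:almost}
|D'_x-D_x|\lesssim\omega(x-b_j)\|x-b_j\|+t_j(R+\Delta_x)+\rho_x|\zeta_x| .
\end{equation}

Consider the first term. If $b_j=c$, it is at most
$5t_0\Delta_x+20\,\omega_x\rho_x$. This follows from (E1) and
Corollary~\ref{cor:two} with $y=c(x)-c$ and $z=x-c(x)$. If $b_j\ne c$, then
$j\ge1$ and $b_j=a_j$. In this case, by (\ref{eq:anchor}) and (\ref{eq:near}),
$$\|x-a_j\|\le\rho_x+\Delta_x+3R\le15\bar\rho_x.$$
In the second term, $R+\Delta_x\le6D_x+4\bar\rho_x$ if $j=0$, by (\ref{eq:gap}),
and $R+\Delta_x\le10\bar\rho_x$ if $j\ge1$, by (\ref{eq:near}).

Let $h_0(x)=t_0$, and let $h_j(x)=t_j+\omega(x-a_j)$ for $j\ge1$. Substituting the
bounds above into (\ref{eq:almost}), we get, for an absolute constant $\kappa_3$,
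$$
|D'_x-D_x|\le\kappa_3\bigl(t_0D_x+\bar\rho_x\,h(x)\bigr),\qquad
\text{where }h(x)=\omega_x+|\zeta_x|+h_{j(x)}(x).
$$
Condition~(ii) gives $\|h_j\|_{L_r}\le2t_j$. Since $1/(2q)=2/r$, H\"older's
inequality, (E2), and (\ref{eq:sum}) yield
$$
\|h\|_{L_{2q}}\le2t_0+\sum_j\|h_j\|_{L_r}\,\mu(S_j)^{1/r}\le34\,t_0 .
$$
Define $\xi(x)=\kappa_3(1+\omega_x)h(x)$. Then
$|D'_x-D_x|\le\kappa_3t_0D_x+\rho_x\xi(x)$. By the Cauchy--Schwarz inequality and
(E2),
$$
\|\xi\|_{L_q}\le\kappa_3(1+t_0)\|h\|_{L_{2q}}\le51\,\kappa_3t_0 .
$$
If $N\eta^2/q$ is large enough, then $51\kappa_3t_0\le\eta$, and the theorem
follows.
\end{proof}

\paragraph{Finding the image of a center.}
The levels, anchors, and chaining sets are needed only in the analysis. Given
$A$, $\mu$, and $v$, let $I_x=[(1-\eta)D_x,(1+\eta)D_x]$. We may take any $w$ with
$\|w\|\le R$ that minimizes
$$
\sum_{x:\rho_x>0}\mu_x\,\rho_x^{-q}\dist\bigl(\|\psi x-u(w)\|,I_x\bigr)^q
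$$
subject to $\|\psi x-u(w)\|\in I_x$ whenever $\rho_x=0$. The proof above shows
that the minimum is at most $\eta^q$. For $q\ge2$, as in Theorem~\ref{thm:main},
this is a convex program: $\|\psi x-u(w)\|^2$ is affine in $w$, and
$z\mapsto\dist(\sqrt z,I_x)^2$ has a nondecreasing derivative. Moreover, the proof
of Theorem~\ref{thm:main} works, with a larger constant in $d$, for any set $A$ of
$k$ centers with $(\sum_x\rho_x^p)^{1/p}=O(\OPT)$.

\appendix
\section{Optimality of the dimension}\label{sec:lower}

We use the following result of Kane, Meka, and Nelson.

\begin{theorem}[\cite{KMN11}]\label{thm:kmn}
Let $S\colon\R^m\to\R^d$ be a fixed linear map with $m>2d$, and let $t>0$ be
smaller than an absolute constant. If $z$ is a uniformly random unit vector, then
$\Pr(|\|Sz\|^2-1|>t)\ge\exp(-O(t^2d+1))$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $k\ge3$, $p\ge1$, $m>2d$, and $0<\delta\le1/2$, and let $\eps>0$ be smaller
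than an absolute constant. Let $\pi\colon\R^m\to\R^d$ be a random linear map.
Suppose that for every finite $X\subset\R^m$, with probability at least
$1-\delta$, all partitions of $X$ into at most $k$ parts satisfy
\begin{equation}\label{eq:lb}
(1-\eps)^p\cost_p\calC\le\cost_p\pi(\calC)\le(1+\eps)^p\cost_p\calC .
\end{equation}
Then $\eps^2d+1=\Omega(p+\log(k/\delta))$.
\end{theorem}

The conclusion of Theorem~\ref{thm:main} implies (\ref{eq:lb}), as in the proof of
Corollary~\ref{cor:main}. Corollary~\ref{cor:main}(a) implies (\ref{eq:lb}) with
$\eps/p$ in place of $\eps$. The term $+1$ can be dropped once $\delta$ is smaller
than an absolute constant. So the theorem matches both (\ref{eq:dim}) and
(\ref{eq:dim2}).

\begin{proof}
Let $s=1/32$ and $t=12\eps/s^2$. Call a unit vector $z$ \emph{distorted} if
$|\|\pi z\|^2-1|>t$. Let $z_1,z_2,\dots$ be independent uniform unit vectors,
independent of $\pi$. By Theorem~\ref{thm:kmn}, conditionally on $\pi$, they are
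distorted independently, each with probability at least
$\gamma=\exp(-O(\eps^2d+1))$. Note that a cluster $\{0,y\}$ has cost
$2^{1-p}\|y\|^p$.

First, as in~\cite{MMR19}, consider $k+1$ points: $X=\{0,z_1,\dots,z_k\}$. Apply
(\ref{eq:lb}) to the partitions consisting of $\{0,z_i\}$ and singletons. It shows
that none of $z_1,\dots,z_k$ is distorted. Hence $(1-\gamma)^k\ge1-\delta$, and
$\gamma\le2\delta/k$.

Next, let $\ell=\lceil2^p\rceil\le4^p$ and fix a unit vector $a$. Let
$Y=\{a\}\cup\{a\pm sz_i:i\le\ell\}$ and $X=Y\cup\{0\}$, and assume (\ref{eq:lb}).
Fix $y\in Y$. Let $P$ and $W$ be the costs of the clusters $\{0,y\}$ and
$Y\setminus\{y\}$, and let $P'$ and $W'$ be the costs of their images. We have
$P\ge2\cdot4^{-p}$ and $W\le2\ell s^p\le2\cdot8^{-p}$, so $W\le2^{-p}P$.
Applying (\ref{eq:lb}) to the partition $\{0\},\{y\},Y\setminus\{y\}$ bounds $W'$.
Applying it to $\{0,y\},Y\setminus\{y\}$ bounds $P'+W'$. Subtracting, we get
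$$
(1-\eps)^p-\beta\le P'/P\le(1+\eps)^p+\beta,\qquad
\text{where }\beta=2^{-p}\bigl((1+\eps)^p-(1-\eps)^p\bigr).
$$
For $\eps\le1/5$, the mean value theorem gives
$\beta\le p\eps\bigl(\frac{1+\eps}2\bigr)^{p-1}\le p\eps(1-2\eps)^{p-1}$, and then
$(1-2\eps)^p\le P'/P\le(1+2\eps)^p$. Thus $\omega(y)\le2\eps$, and the quadratic
form $\Phi(y)=\|\pi y\|^2-\|y\|^2$ satisfies $|\Phi(y)|\le6\eps$ on $Y$. By the
parallelogram identity,
$$
2s^2|\Phi(z_i)|=|\Phi(a+sz_i)+\Phi(a-sz_i)-2\Phi(a)|\le24\eps .
$$
So none of $z_1,\dots,z_\ell$ is distorted. Hence $(1-\gamma)^\ell\ge1/2$, and
$\gamma\le2^{-p}$.

Together, the two bounds give $\ln(1/\gamma)=\Omega(p+\log(k/\delta))$, which
proves the theorem.
\end{proof}
\end{document}
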